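# The Optimal Cost of Planning in Large POMDPs via Tapered Trajectory Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many simulator calls are needed to choose a near-best strategy from a class of VC dimension $d\ge3$ in an arbitrarily large two-action POMDP. At fixed confidence and discount $\gamma$, the trajectory tree theorem of Kearns, Mansour and Ng uses $O(d\,\epsilon^{-2-\alpha}\ln^2(1/\epsilon))$ calls, where $\alpha=\ln2/\ln(1/\gamma)$. We lower the exponent from $2+\alpha$ to $\max\{2,\alpha\}$. We then prove that for every fixed $\gamma$ the new bound is optimal up to a constant, including its logarithmic factors and its dependence on the confidence. For an undiscounted horizon $T$, the optimal number of calls is $\Theta(2^T(dT+\ln(1/\delta))/\epsilon^2)$. The lower bounds hold for adaptive planners that may query any state and output any strategy.

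## 1 Introduction

When a partially observable Markov decision process (POMDP) is too large to write down, one may still be able to simulate it and search a restricted class $\Pi$ of strategies. Kearns, Mansour and Ng [10] showed that the cost of this search need not depend on the POMDP. If $\Pi$ has VC dimension $d$ and $H$ is the horizon time, their *trajectory trees* estimate all values in $\Pi$ to within $\epsilon$, with probability $1-\delta$, using

$$O\Big(2^H(V_{\max}/\epsilon)^2\big(dH\ln(V_{\max}/\epsilon)+\ln(1/\delta)\big)\Big)\tag{1}$$

calls. In supervised learning, the analogous sample complexity is known up to a constant. We ask for the same here: which factors of (1) are necessary?

Later work gives partial answers. Ng and Jordan [13] obtain better bounds under stronger assumptions on the simulator. Jia, Li, Rakhlin, Sekhari and Srebro [8] replace $2^H$ by the *spanning capacity* of $\Pi$, which can still be $2^H$ at dimension one. Their upper bound multiplies capacity by dimension, their lower bound adds the two, and they leave this gap open. For open-loop action sequences, Bubeck and Munos [3] found the exponent $\max\{2,\alpha\}$, where $\alpha=\ln2/\ln(1/\gamma)$.

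In this paper we find the worst-case cost for every $d\ge3$. At fixed $\gamma$ and $\delta$, the orders are as follows.

| Discount | Bound (1) | Optimal cost |
|---|---|---|
| $\gamma<1/\sqrt2$ | $d\,\epsilon^{-2-\alpha}\ln^2(1/\epsilon)$ | $d\,\epsilon^{-2}$ |
| $\gamma=1/\sqrt2$ | $d\,\epsilon^{-4}\ln^2(1/\epsilon)$ | $d\,\epsilon^{-2}\ln^3(1/\epsilon)$ |
| $\gamma>1/\sqrt2$ | $d\,\epsilon^{-2-\alpha}\ln^2(1/\epsilon)$ | $d\,\epsilon^{-\alpha}\ln(1/\epsilon)$ |

The upper bound uses many shallow trees and few deep ones. This is the allocation principle of multilevel Monte Carlo [6], and a similar allocation over trajectory lengths appears in [14]. We combine it with chaining to make it uniform over $\Pi$.

The lower bound is the harder part. Consider a horizon $T$ with a reward only at the end. Independent copies of a $2^T$-armed bandit give a lower bound of order $d2^T/\epsilon^2$ by a standard argument (see [1]). One might expect this to be tight, since an adaptive algorithm can select among $K$ arms without paying the factor $\ln K$ of a union bound [5]. We show that the extra factor $T$ must nevertheless be paid, already at dimension three.

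Related factors are known in other settings. Iterating a class for $T$ steps can multiply its VC dimension by $T$ [9], but that result concerns passive learning. Bandits with expert advice incur a logarithmic factor [4], but the proof uses unstructured random experts, whose dimension is itself logarithmic. We need a class of constant dimension that defeats a planner who can inspect, select and revisit states.

## 2 Preliminaries

A **POMDP** $M$ has a start state $s_0$, actions $\{0,1\}$, next-state distributions $P(\cdot|s,a)$, observation distributions $Q(\cdot|s)$, and deterministic rewards $R(s,a)$, scaled to lie in $[-1,1]$. A **call** to its **generative model** at any pair $(s,a)$ returns $R(s,a)$ and independent draws from $Q(\cdot|s)$ and $P(\cdot|s,a)$.

A **strategy** maps observable histories (observations, actions and rewards) to actions, possibly at random. A class $\Pi$ of deterministic strategies is a class of Boolean functions, so it has a VC dimension $\mathrm{VC}(\Pi)$. As usual, we assume that suprema over $\Pi$ are measurable.

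The **value** of $\pi$ is $V^\pi=\mathbf E\sum_{t\ge1}w_tr_t$, where $r_t$ is the $t$-th reward received starting from $s_0$. We write $opt(M,\Pi)=\sup_{\pi\in\Pi}V^\pi$, and treat two kinds of return together:

- **Discounted:** $0<\gamma<1$, $T=\infty$, and $w_t=\gamma^{t-1}$.
- **Finite horizon:** $\gamma=1$, $2\le T<\infty$, and $w_t=\mathbf 1\{t\le T\}$.

Let $W_t=\sum_{s\ge t}w_s$ and $V_{\max}=W_1$. For $0<\epsilon\le V_{\max}$, the **horizon time** is $H=\max\{t:W_t>\epsilon/2\}$. In the discounted case this is the $H_\epsilon$ of [10], rounded up. Put

$$a_t=W_t2^{t/2},\qquad S=\sum_{t=1}^Ha_t,\qquad\rho=\gamma\sqrt2 .$$

With discounting, $a_{t+1}=\rho a_t$. The **effective depth** is $\ell=H$ if $\rho\ge1$, and $\ell=\min\{H,\lfloor1/(1-\rho)\rfloor\}$ if $\rho<1$. Both of our bounds are stated in terms of

$$N=N(\epsilon)=\big(d\ell+\ln(1/\delta)\big)\,S^2/\epsilon^2 .\tag{2}$$

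## 3 The Tapered Tree Method

A *trajectory tree* of depth $t$ [10] is grown from $s_0$ by making one call per action at every node of depth less than $t$. The first of the two calls supplies the node's observation. The tree costs fewer than $2^{t+1}$ calls, and each internal node determines an observable history.

A deterministic strategy $\pi$ follows one path in such a tree $\mathcal T$, and this path is distributed as its first $t$ steps in $M$. Let $r(\pi,\mathcal T)$ be the *last* reward on the path.

We give depth $t$ a share $a_t/S$ of the budget. For a large universal constant $C$ and each $t\le H$, build

$$m_t=\big\lceil CN\,(a_t/S)\,2^{-t}\big\rceil$$

trees $\mathcal T_{t,i}$ of depth $t$, all independently. The estimate is

$$\hat V^\pi=\sum_{t=1}^H\frac{w_t}{m_t}\sum_{i=1}^{m_t}r(\pi,\mathcal T_{t,i}).$$

The trees depend on $\Pi$ only through $d$, and each is reused by every strategy.

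### 3.1 The Case of Deterministic Strategies

**Theorem 3.1** *Let $M$ be any two-action POMDP, let $0<\delta<1$ and $d\ge1$, and let $\Pi$ be a class of deterministic strategies with $\mathrm{VC}(\Pi)\le d$. The tapered tree method makes $O(N)$ calls, with a universal constant. With probability at least $1-\delta$, it satisfies $|V^\pi-\hat V^\pi|\le\epsilon$ for every $\pi\in\Pi$.*

Since $W_t\le V_{\max}$, we always have $N\le12\cdot2^H(V_{\max}/\epsilon)^2(dH+\ln(1/\delta))$. When $3/4\le\gamma<1$, we have $S\le18a_H$ and $W_H\le2\epsilon/3$, so

$$N\le144\cdot2^H\big(dH+\ln(1/\delta)\big).$$

Thus the factors $(V_{\max}/\epsilon)^2$ and $\ln(V_{\max}/\epsilon)$ both disappear from (1).

The proof uses two classical facts.

- *Haussler's bound* [7]. Under any distribution, a Boolean class of VC dimension at most $d$ has a cover of size at most $e(d+1)(2e/\beta)^d$ at disagreement probability $\beta\in(0,1]$.
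- *Dudley's bound* (see [2]). Suppose $F\subset\mathbb R^m$ lies within distance $\sigma$ of the origin and has Euclidean covering numbers $\mathcal N(\cdot)$. If $\xi$ is a vector of independent fair signs, then $\mathbf E\sup_{f\in F}|\langle\xi,f\rangle|=O\big(\sigma\int_0^1\sqrt{\ln(2\mathcal N(z\sigma))}\,dz\big)$.

**Lemma 3.2** *Let $\mathcal T_1,\dots,\mathcal T_m$ be independent trees of depth at most $h$. Let $c_i>0$ and $\sigma^2=\sum_ic_i^2$. Then*

$$\mathbf E\sup_{\pi\in\Pi}\Big|\sum_ic_i\big(r(\pi,\mathcal T_i)-\mathbf Er(\pi,\mathcal T_i)\big)\Big|=O\big(\sigma\sqrt{dh}\big).$$

**Proof.** By symmetrization, it suffices to fix the trees and bound $\mathbf E\sup_\pi|\langle\xi,f_\pi\rangle|$, where $f_\pi=(c_ir(\pi,\mathcal T_i))_{i\le m}$.

Draw a history by choosing tree $i$ with probability $c_i^2/\sigma^2$ and then choosing one of its internal nodes uniformly. Two strategies with different paths in a tree disagree on at least one of its fewer than $2^h$ internal nodes. Hence

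$$\|f_\pi-f_{\pi'}\|^2\le2^{h+2}\sigma^2\Pr[\pi\text{ and }\pi'\text{ disagree}].$$

Haussler's bound with $\beta=z^22^{-h-2}$ gives $\ln(2\mathcal N(z\sigma))=O(d(h+\ln(1/z)))$. Dudley's bound finishes the proof. ∎

**Proof of Theorem 3.1.** The number of calls is at most $\sum_tm_t2^{t+1}\le2CN+2^{H+2}$. Since $S\ge a_H>\epsilon2^{H/2}/2$, the last term is at most $16N$.

The bias of $\hat V^\pi$ is at most $W_{H+1}\le\epsilon/2$. It remains to bound $\Delta=\sup_\pi|\hat V^\pi-\mathbf E\hat V^\pi|$. Since $w_t\le W_t$,

$$w_t^2/m_t\le a_tS/(CN).\tag{3}$$

Group the depths $t\le H$ into the intervals $((j-1)\ell,j\ell]$ for $j\ge1$, and let $\sigma_j^2$ be the sum of $w_t^2/m_t$ over group $j$. There is more than one group only if $\rho<1$ and $\ell=\lfloor1/(1-\rho)\rfloor$. In that case $a_{t+\ell}=\rho^\ell a_t\le e^{-1/2}a_t$. So in every case (3) gives $\sigma_j^2\le e^{-(j-1)/2}S^2/(CN)$. Applying Lemma 3.2 to each group,

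$$\mathbf E\Delta=O\Big(\sum_j\sigma_j\sqrt{dj\ell}\Big)=O\Big(S\sqrt{d\ell/(CN)}\Big).$$

Replacing one tree of depth $t$ changes $\Delta$ by at most $2w_t/m_t$. By (3) and McDiarmid's inequality, with probability at least $1-\delta$,

$$\Delta\le\mathbf E\Delta+S\sqrt{2\ln(1/\delta)/(CN)}=O(\epsilon/\sqrt C).$$

This is at most $\epsilon/2$ when $C$ is large enough. ∎

### 3.2 The Case of Stochastic Strategies

The reduction of [10] applies unchanged. Attach a fresh uniform variable $z\in[0,1]$ to each observation, and replace $\pi$ by the deterministic strategy that plays $0$ when $z$ is at most $\pi$'s probability of playing $0$. This preserves values and needs no extra calls. The VC dimension of the new class is the pseudo-dimension of $\Pi$. Theorem 3.1 therefore holds for stochastic classes of pseudo-dimension at most $d$.

## 4 Optimal Approximate Planning

On given trees, $\hat V^\pi$ takes finitely many values, so it has a maximizer $\hat\pi\in\Pi$.

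**Corollary 4.1** *With $O(N)$ calls, $V^{\hat\pi}\ge opt(M,\Pi)-2\epsilon$ with probability at least $1-\delta$.*

A general *planner* has more freedom. It may randomize, choose each call in light of earlier ones, query states it has never reached, and output a stochastic strategy outside $\Pi$. Our second main result shows that this freedom does not help in the worst case.

**Theorem 4.2** *There is a universal $c>0$, and for each $d\ge3$ a class $\Pi_d$ of deterministic strategies with $\mathrm{VC}(\Pi_d)\le d$, such that the following holds. Fix either kind of return, $0<\epsilon\le V_{\max}$ and $0<\delta\le1/20$. Suppose that on every finite POMDP $M$ a planner makes at most $n$ calls and, with probability at least $1-\delta$, outputs a strategy of value at least $opt(M,\Pi_d)-c\gamma\epsilon$. Then $n\ge cN(\epsilon)$.*

We prove this in Section 5. Let $n^*$ be the least number of calls that suffices, for every class of VC dimension at most $d$, to plan to accuracy $\epsilon$ with confidence $1-\delta$.

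**Corollary 4.3** *Let $d\ge3$ and $\delta\le1/20$. For discounted return and $\epsilon\le\epsilon_0(\gamma)$, up to constants depending only on $\gamma$,*

$$n^*\asymp\begin{cases}\epsilon^{-2}\big(d+\ln\frac1\delta\big)&\gamma<1/\sqrt2,\\[2pt]\epsilon^{-2}\ln^2\frac1\epsilon\,\big(d\ln\frac1\epsilon+\ln\frac1\delta\big)&\gamma=1/\sqrt2,\\[2pt]\epsilon^{-\alpha}\big(d\ln\frac1\epsilon+\ln\frac1\delta\big)&\gamma>1/\sqrt2.\end{cases}$$

*For finite horizon $T$ and $\epsilon\le c$, up to universal constants,*

$$n^*\asymp2^T\big(dT+\ln\tfrac1\delta\big)/\epsilon^2 .$$

*The same rates are optimal for estimating all values in the class to within $\epsilon$.*

**Proof.** The two preceding results give $cN(\epsilon/(c\gamma))\le n^*\le O(N(\epsilon/2))$.

For fixed $\gamma<1$, we have $H=\log_{1/\gamma}(1/\epsilon)+O(1)$ and $2^H\asymp\epsilon^{-\alpha}$. The pair $(S,\ell)$ has order $(1,1)$ if $\rho<1$, order $(H,H)$ if $\rho=1$, and order $(\epsilon2^{H/2},H)$ if $\rho>1$. For a finite horizon and accuracy at most $1$, we have $\ell=H=T$ and $S\asymp2^{T/2}$. Substituting in (2) gives the rates.

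For estimation, Theorem 3.1 gives the upper bound. The lower bound follows because uniform $\epsilon$-estimates yield a planner of accuracy $3\epsilon$. ∎

These results count calls and do not bound the time needed to maximize $\hat V^\pi$. For $d\in\{1,2\}$ the upper bound holds, but we do not claim that it is tight.

## 5 The Lower Bound

The hard strategies spell out the binary digits of a linear form.[^1] We bias the rewards along the paths of one of them. An adaptive planner would like to use early evidence to steer later calls onto these paths. We show that the strategies favored by early evidence remain scattered over the nodes available to it, so steering gains only a constant factor.

### 5.1 The Strategies and the POMDPs

For a binary string $v$, let $[v]=\sum_iv_i2^{i-1}$. Let $q=\lfloor d/3\rfloor$. The class $\Pi_d$ has one strategy for each tuple $(\theta^1,\dots,\theta^q)$ of vectors in $\mathbb Z^3$. Suppose the current observation is a triple $(j,x,v)$, with $1\le j\le q$, $x\in\mathbb Z^3$ and $v$ a binary string. The strategy plays $0$ if

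$$\langle\theta^j,x\rangle\equiv[v]\pmod{2^{|v|+1}},$$

and plays $1$ otherwise. On any other observation it plays $0$. If $v$ starts empty and records the actions taken, the strategy plays the digits of $\langle\theta^j,x\rangle$, least significant first.

**Lemma 5.1** $\mathrm{VC}(\Pi_d)\le3q$.

**Proof.** Otherwise four observations with the same $j$ are shattered. The vectors that play $0$ on the $i$-th of them form a coset of $\Gamma_i=\{\theta:\langle\theta,x_i\rangle\equiv0\bmod2^{|v_i|+1}\}$.

Take a vector that plays $0$ on all four, and subtract it from a vector that plays $1$ on the $i$-th only. The difference $\phi_i$ lies in $\Gamma_k$ exactly when $k\ne i$. Four vectors in $\mathbb Z^3$ satisfy an integer relation $\sum_in_i\phi_i=0$ with $\gcd(n_1,\dots,n_4)=1$, so some $n_i$ is odd. The relation gives $n_i\phi_i\in\Gamma_i$, and hence $\phi_i\in\Gamma_i$. This is a contradiction. ∎

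Let $h=\min\{\ell,T-1\}$, so that $\ell/2\le h\le H$, and let $K=2^h$. Let $\mu$ be the uniform distribution on $\Theta=\{0,\dots,K-1\}^3$. A *context* is a vector $x=(1,y,z)$ with $0\le y,z<K$. A *node* is a binary string $v$ with $1\le|v|\le h$. Its *cell* in context $x$ is

$$A(x,v)=\{\theta\in\Theta:\langle\theta,x\rangle\equiv[v]\bmod2^{|v|}\}.$$

For each context, the cells of depth $t$ partition $\Theta$ into sets of measure $2^{-t}$.

Let $\nu(x,x')$ be the largest $k\le h$ with $x\equiv x'\bmod2^k$. For fixed $x$ and a uniform context $x'$, we have $\Pr[\nu\ge k]=4^{-k}$ for $0\le k\le h$.

**Lemma 5.2** $\mu\big(A(x',v')\mid A(x,v)\big)\le2^{\nu(x,x')-|v'|}$.

**Proof.** Work modulo $K$. The first coordinate of $\theta$ makes $\langle\theta,x\rangle$ uniform and independent of $\langle\theta,x'-x\rangle$. The latter is uniform on the multiples of $2^\nu$. So, given $\langle\theta,x\rangle$, each residue of $\langle\theta,x'\rangle$ modulo $2^{|v'|}$ has probability at most $2^{\nu-|v'|}$. ∎

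A *maze* consists of a context and a sign $Z_v\in\{-1,1\}$ at every node. Given $q$ blocks of $U$ mazes each, we define a POMDP as follows.

- Besides $s_0$, the states are triples $(j,u,v)$ with $1\le j\le q$, $1\le u\le U$ and $0\le|v|\le h$.
- The observation at $(j,u,v)$ is $(j,x,v)$, where $x$ is the context of maze $(j,u)$. The observation at $s_0$ is a fixed symbol.
- From $s_0$, either action pays $0$ and leads to the empty string in a uniformly chosen maze.
- Within a maze, if $|v|<h$, action $a$ leads to $va$ and pays $Z_{va}$. If $|v|=h$, the state is absorbing and pays $Z_v$ at every step.

The transitions do not depend on the mazes, so a call reveals at most the context of one maze and one of its signs. We call this a *read*.

The sign met at depth $t$ enters the return with weight $\omega_t$, where $\omega_t=w_{t+1}$ for $t<h$ and $\omega_h=W_{h+1}$. Define

$$\kappa=\Big(\frac{\epsilon}{42S}\Big)^2,\qquad b_t=\sqrt{\kappa2^t}\;\mathbf 1\{h/2<t\le h\},\qquad G=\sum_{t=1}^h\omega_tb_t .$$

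The $b_t$ will be the biases, and $G$ the value of collecting all of them. Note that $b_t^22^{-t}\le\kappa$ at every depth.

**Lemma 5.3** *We have $\sum_tb_t\le1/6$, $\kappa\le1/K$ and $G\ge\gamma\epsilon/2000$.*

**Proof.** Since $S\ge a_h>\epsilon2^{h/2}/2$, we have $b_h=\sqrt{\kappa K}<1/21$. This gives the second claim, and summing a geometric series gives the first.

For the third, let $S'=\sum_{h/2<t\le h}\omega_t2^{t/2}$. Then $G=\epsilon S'/(42S)$, so it suffices to show $S'\ge\gamma S/44$.

*Finite horizon.* Here $S\le a_H\sum_{i\ge0}(1+i)2^{-i/2}\le12a_H$. Also $S'\ge W_{h+1}2^{h/2}\ge a_H/2$, whether $h=H<T$ or $h+1=H=T$.

*Discount $\gamma\ge3/4$.* Here $h=H$, $S\le18a_H$ and $S'\ge W_{H+1}2^{H/2}=\gamma a_H$.

*Discount $\gamma<3/4$.* Here $\omega_t\ge\gamma(1-\gamma)W_t$, so $S'\ge(\gamma/4)\sum_{h/2<t\le h}a_t$. If $\rho\ge1$, the last sum is at least $S/2$. If $\rho<1$, then $S\le2ha_1$, and $a_t\ge\rho^{\rho/(1-\rho)}a_1\ge a_1/e$ for all $t\le h$. The sum is then at least $S/(4e)$, and $16e<44$. ∎

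### 5.2 The Case of a Single Block

A *$\theta$-maze* is a random maze with a uniform context $x$. Given $x$, its signs are independent, with

$$\mathbf EZ_v=b_{|v|}\mathbf 1\{\theta\in A(x,v)\}.$$

The next lemma says that order $h/\kappa$ reads are needed to locate $\theta$ even roughly.

**Lemma 5.4** *There is a universal $c_0>0$ for which the following holds. Draw $\theta\sim\mu$. An adaptive randomized procedure makes at most $n$ reads from an unlimited supply of independent $\theta$-mazes. It then outputs a function $g:\Theta\to[0,1]$ satisfying*

$$\int g\,d\mu\le\min\{1/2,K^{-1/2}\}.\tag{4}$$

*If $n\kappa\le c_0h$, then $\mathbf Eg(\theta)\le0.6$.*

**Proof.** Let $h_0$ be a large universal constant, and let $c_0=\min\{1/1000,1/(50h_0)\}$.

We may assume that the procedure is deterministic. Numbering the mazes in order of first use, we may assume that it uses only mazes $1,\dots,n$. We reveal these $n$ contexts at the start, and assume that exactly $n$ distinct signs are read.

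Let the $s$-th read return the sign $Z_s$. Let $A_s$ be the cell of its node, and let $\beta_s=b_t$, where $t$ is the depth of that node. Write $\mathbf P$ for the true law. Write $\mathbf P_0$ for the law in which all signs are fair, so that $\theta$ is independent of the data. After $s$ reads, the density of $\mathbf P$ with respect to $\mathbf P_0$ is

$$L_s(\theta)=\prod_{i\le s}\big(1+\beta_iZ_i\mathbf 1\{\theta\in A_i\}\big).$$

Suppose first that $h<h_0$. Since $-\frac12\ln(1-\beta^2)\le\beta^2$ for $0\le\beta\le1/6$,

$$\mathrm{KL}(\mathbf P_0\|\mathbf P)\le\sum_s\mathbf E_0\big[\beta_s^2\mu(A_s)\big]\le n\kappa\le1/50 .$$

Pinsker's inequality and (4) give $\mathbf Eg(\theta)\le1/2+1/10$.

From now on $h\ge h_0$. Put $\Lambda=K^{1/20}$ and $\eta=K^{-1/8}$. Steps 1–4 use only $n\kappa\le h$, so the choice of $h_0$ does not depend on $c_0$.

*Step 1: Stopping the likelihood ratio.* Let $\tau=\tau(\theta)$ be the first $s$ with $L_s(\theta)\ge\Lambda$, or $\infty$ if there is none. By (4),

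$$\mathbf Eg(\theta)\le\mathbf P(\tau\le n)+\Lambda\mathbf E_0g(\theta)\le\mathbf P(\tau\le n)+K^{-9/20}.\tag{5}$$

Define

$$Y_s=\int L_{s-1}(\theta)\,\mathbf 1\{\tau(\theta)\ge s\}\,d\mu(\theta\mid A_s).$$

Then $Y_s\le\Lambda$. This quantity measures how much the earlier evidence favors the node about to be read.

Under $\mathbf P$, given $\theta\in A_s$ and the past, the mean of $\ln(1+\beta_sZ_s)$ is at most the mean of $\beta_sZ_s$, which is $\beta_s^2$. Changing measure,

$$\mathbf E\ln L_{\tau\wedge n}\le\sum_s\mathbf E\big[\beta_s^2\mathbf 1\{\theta\in A_s,\tau\ge s\}\big]=\sum_s\mathbf E_0\big[\beta_s^2\mu(A_s)Y_s\big]\le\kappa\sum_s\mathbf E_0Y_s .$$

The negative part of $\ln L_{\tau\wedge n}$ has mean at most $\mathbf E[1/L_{\tau\wedge n}]=1$. Hence

$$\mathbf P(\tau\le n)\ln\Lambda\le1+\kappa\sum_s\mathbf E_0Y_s .\tag{6}$$

We will show that the last sum is at most $5n$.

*Step 2: Few mazes resemble a given one.* Fix a maze $u$ and its context $x_u$. Classify each other maze $u'$ by $\nu=\nu(x_u,x_{u'})$. It is *near* if $2^\nu>\eta/\kappa$, *far* if $2^\nu\le1/\eta$, and *intermediate* otherwise. These classes are disjoint because $\kappa\le1/K$.

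Call $u$ *typical* if at most two mazes are near it and

$$X:=\sum_{\text{intermediate }u'}\kappa2^\nu/\eta\le6h .$$

Each other maze is near independently, with probability at most $(\kappa/\eta)^2$. Moreover $n(\kappa/\eta)^2\le hK^{-3/4}$. So three or more are near with probability at most $h^3K^{-9/4}\le K^{-2}$.

The contributions of the mazes to $X$ are independent and lie in $[0,1]$, and

$$\mathbf EX\le\frac{n\kappa}{\eta}\sum_{k:\,2^k>1/\eta}2^k4^{-k}\le2h .$$

Therefore $\mathbf Ee^X\le e^{2(e-1)h}\le e^{4h}$, and $\Pr[X>6h]\le e^{-2h}\le K^{-2}$. So $u$ is typical with probability at least $1-2K^{-2}$.

*Step 3: The evidence averages out on each cell.* Fix all the contexts, with $u$ typical. Fix a node of maze $u$, with cell $A$. Let $L'_s$ be the product $L_s$ with the factors from $u$ and its near mazes removed.

For a given $\theta$, a maze contributes at most one nontrivial factor per depth. At most three mazes are removed, and $\sum_tb_t\le1/6$. So the removed product lies in $[1/2,e^{1/2}]$, and

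$$L_s/2\le L'_s\le2L_s .\tag{7}$$

Let $M_s=\int L'_{s\wedge\tau(\theta)}(\theta)\,d\mu(\theta\mid A)$. Then $M_0=1$ and $M_s-M_{s-1}=D_sZ_s$, where $D_s$ is determined before read $s$. If that read is in a removed maze, $D_s=0$. Otherwise, by (7),

$$0\le D_s=\beta_s\int_{A_s}L'_{s-1}\mathbf 1\{\tau\ge s\}\,d\mu(\cdot\mid A)\le2\Lambda\beta_s\,\mu(A_s\mid A).$$

We bound the sum of $\beta_s^2\mu(A_s\mid A)^2$ over these reads using Lemma 5.2.

- A read at depth $t$ in a far maze contributes nothing unless $t>h/2$. In that case it contributes at most $\kappa4^\nu2^{-t}\le\kappa\eta^{-2}K^{-1/2}\le\kappa\eta$. All such reads together contribute at most $h\eta$.
- In an intermediate maze, the conditional measures of the depth-$t$ cells sum to $1$, and each is at most $2^{\nu-t}$. So the whole depth contributes at most $b_t^22^{\nu-t}\le\kappa2^\nu$. All depths of all intermediate mazes contribute at most $h\eta X\le6h^2\eta$.

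Thus, whichever nodes are read,

$$\sum_sD_s^2\le28\Lambda^2h^2\eta=28h^2K^{-1/40}.$$

Under $\mathbf P_0$, the process $\exp\big(\lambda(M_s-1)-\frac{\lambda^2}2\sum_{i\le s}D_i^2\big)$ is a nonnegative supermartingale for every $\lambda$. The maximal inequality, with the best choice of $\lambda$, gives

$$\mathbf P_0\big(\max_sM_s\ge2\mid\text{contexts}\big)\le\exp\big(-K^{1/40}/(56h^2)\big)\le K^{-3}.$$

*Step 4: Summing over the reads.* Call a maze *good* if it is typical and $\max_sM_s<2$ for each of its fewer than $2K$ nodes. By Steps 2 and 3, a maze fails to be good with $\mathbf P_0$-probability at most $4K^{-2}$.

If read $s$ is in a good maze, then (7) gives $Y_s\le2M_{s-1}\le4$, where $M$ is the process of the node being read. Any other maze receives fewer than $2K$ reads, each with $Y_s\le\Lambda$. Therefore

$$\sum_s\mathbf E_0Y_s\le4n+n\cdot4K^{-2}\cdot2K\Lambda\le5n .$$

Finally, $\ln\Lambda\ge h/29$. So (5) and (6) give

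$$\mathbf Eg(\theta)\le145c_0+29/h+K^{-9/20}\le0.6 .\qquad∎$$

### 5.3 The Case of Many Blocks

**Proof of Theorem 4.2.** Take $c\le1/40000$. By Lemma 5.3, the error allowed to the planner is at most $G/20$.

We draw the mazes independently, using one law for each block. The *ideal value* $\bar V^\pi$ of a strategy is its expected return in a fresh maze, drawn from the law of a uniformly chosen block. Its true value is the same expectation under the empirical laws of the blocks.

There are finitely many possible mazes, and returns are bounded. So we may take $U$ large enough that, whatever the laws, with probability at least $1-\delta$ *every* strategy satisfies $|V^\pi-\bar V^\pi|\le G/40$. The planner's output $\hat\pi$ then satisfies

$$\bar V^{\hat\pi}\ge\sup_{\pi\in\Pi_d}\bar V^\pi-G/10\quad\text{with probability at least }1-2\delta.\tag{8}$$

*The dimension term.* Draw $\theta^1,\dots,\theta^q$ independently from $\mu$, and fill block $j$ with $\theta^j$-mazes. The strategy with these parameters has ideal value $G$.

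For a fixed output $\hat\pi$, let $p_{j,t}(\theta)$ be the probability that its first $t$ actions in a fresh $\theta$-maze of block $j$ are the first $t$ digits of $\langle\theta,x\rangle$. Then

$$\bar V^{\hat\pi}=\frac Gq\sum_jg_j(\theta^j),\qquad\text{where }g_j=\frac1G\sum_t\omega_tb_t\,p_{j,t}\text{ takes values in }[0,1].$$

We check that $g_j$ satisfies (4). Fix $x$, and feed $\hat\pi$ independent signs of means $b_1,b_2,\dots$, regardless of its actions. This defines a distribution on action strings of length $t$ that does not depend on $\theta$. In a $\theta$-maze, $\hat\pi$ sees signs with exactly this law for as long as it plays the correct digits. So its chance of playing the correct string is the mass of that string under this distribution. The correct string is uniform when $\theta\sim\mu$, and hence $\int p_{j,t}\,d\mu=2^{-t}$. Only depths $t>h/2$ contribute to $g_j$, so (4) follows.

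Choose a block $J$ uniformly and independently. By (8), $\mathbf Eg_J(\theta^J)\ge0.9\cdot0.9=0.81$. The expected number of reads in block $J$ is at most $n/q$, so this number exceeds $10n/q$ with probability at most $0.1$.

Now build a procedure for Lemma 5.4. It uses its supply of mazes as block $J$, generates the other blocks itself, and runs the planner. If the planner requests more than $10n/q$ reads in block $J$, the procedure stops and outputs $g=0$. Otherwise it outputs $g_J$. It achieves $\mathbf Eg(\theta)\ge0.71$, so Lemma 5.4 forces

$$n\ge c_0qh/(10\kappa).\tag{9}$$

*The confidence term.* Here we use the standard change of measure for best-arm identification [12]. Give every maze the context $(1,0,0)$, so that $\Pi_d$ can play any fixed string of length $h$. All blocks use the same law, with independent signs.

Under the law $Q_0$, the sign at the node $0^t$ has mean $b_t/2$, and all other signs are fair. For a string $v$ of length $h$ beginning with $1$, the law $Q_v$ is the same except that the length-$t$ prefix of $v$ has mean $b_t$, for each $t$.

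Let $p$ be the probability that the first action of $\hat\pi$ inside a maze is $1$. Under $Q_0$ the best ideal value is $G/2$, and $\bar V^{\hat\pi}\le(1-p)G/2$. Under $Q_v$ the best ideal value is $G$, and $\bar V^{\hat\pi}\le(1+p)G/2$. By (8), the event $E=\{p>1/2\}$ has probability at most $2\delta$ under $Q_0$, and at least $1-2\delta$ under each $Q_v$.

A node of depth $t$ is a prefix of at most a fraction $2^{1-t}$ of the strings $v$. For each such $v$, reading it adds at most $b_t^2$ to the divergence between the laws of the planner's transcript. By the chain rule, $\mathrm{KL}(Q_0\|Q_v)\le2n\kappa$ on average over $v$, and hence for some $v$. The Bretagnolle–Huber inequality (see [15]) states that

$$Q_0(E)+Q_v(E^c)\ge\tfrac12\exp\big(-\mathrm{KL}(Q_0\|Q_v)\big).$$

Thus $8\delta\ge e^{-2n\kappa}$. Since $\delta\le1/20$, this gives

$$n\ge\ln(1/\delta)/(8\kappa).\tag{10}$$

Finally, $q\ge d/5$, $h\ge\ell/2$ and $1/\kappa=42^2S^2/\epsilon^2$. Averaging (9) and (10) gives $n\ge cN$ for a small enough universal $c$. ∎

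## Footnotes

[^1]: Strategies indexed by lines in a finite plane are used in [11] for a different purpose. Here it is arithmetic modulo powers of two that keeps the dimension of the individual binary decisions bounded.
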